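# One-Sided Gossip of Large Files on Symmetric Networks: The Worst-Case Coding Gain Is Θ(log log n)

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how fast $k$ pieces of a file can be spread among $n$ users, when each user must select the piece it pushes or requests before learning whom it will contact. Contacts are drawn from a fixed symmetric stochastic matrix with minimum cut $\gamma$. For a large file at a single source, network coding takes the optimal time $\Theta(k/\gamma)$. On the complete graph, Sanghavi, Hajek and Massoulié attained this order without coding. We show that this is impossible in general, and we determine the worst-case loss.

There are regular graphs with $\gamma\ge 1/2$ on which every uncoded protocol of this kind needs expected time $\Omega(k\log\log n)$, even with central control and erasure coding at the source. Conversely, on every symmetric network an uncoded protocol finishes in time $O((k\log\log n+n^2\log^2 n)/\gamma)$. This protocol knows the contact matrix and uses bookkeeping headers of at most $n^4$ bits, which can be dropped when $k\ge 2^{n^4}$. We also give a local protocol without headers. For large files it loses a factor $O(\log(2/\Phi))$, where $\Phi$ is the conductance, and on regular expanders of any degree it finishes in time $O(k+\log^3 n)$. Both protocols use a common clock and public random numbers, and each user uploads at most one piece per slot.

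## 1 Introduction

An unstructured peer-to-peer system cuts a file into pieces and lets users trade them during random encounters. Its speed depends on how users decide which piece to send or ask for. The decision is hardest when it is made without reference to the partner, because a piece chosen in this way may well be useless.

Sanghavi, Hajek and Massoulié [1] studied such *one-sided* selection when all pairs of the $n$ users are equally likely to meet. They showed that pushing alone, or pulling alone, needs time $\Omega(k\log n)$ to spread $k$ pieces. Their protocol INTERLEAVE does both and needs only $O(k+\log n)$. On the complete graph, plain relaying is therefore as fast, up to a constant, as algebraic gossip [2], in which users send random linear combinations of pieces. Users with limited contact lists were examined in [1] by simulation.

The theory of coded gossip has since been extended to general networks. Haeupler [3] showed that for large files its speed is determined by the minimum cut $\gamma$. Much less is known without coding. Chen, Shakkottai and Andrews [4] showed that pushing a random piece can be polynomially slower than optimal on geometric graphs. Karger's sampling theorem [5] limits the necessary loss to $O(\log n)$: it suffices that every user push every piece $O(\gamma^{-1}\log n)$ times. We know of no better general bound. Nor do we know of a proof that protocols using both push and pull must lose more than a constant on some fixed symmetric network.

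We settle the order of the loss. For large files on symmetric networks, the worst-case cost of doing without coding is a factor $\Theta(\log\log n)$. The lower bound covers every protocol that selects pieces before the contacts are drawn. The matching protocol needs knowledge of the network, and bookkeeping about who holds what. We also show that expanders need neither: there a local protocol loses only a constant factor once $k\ge\log^3 n$.

The loss comes from not knowing the partner. If pieces can be assigned to particular links, tree packing attains the cut bound without coding [6], and this can be done in a decentralized way [7]. Coding gaps are known in other models, including adversarially changing networks [8] and radio networks, where Alon, Ghaffari, Haeupler and Khabbazian [9] found a family with gap $\Theta(\log\log n)$. Our lower bound involves neither an adversary nor interference.

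Section 2 describes the model, and Section 3 states the protocols and results. Section 4 proves the lower bound and Section 5 the upper bounds. The appendix contains the lemmas on counting cuts.

## 2 Framework

There is a set $V$ of $n$ users, and there are $k$ numbered pieces, each initially held by at least one user. We speak of a *single source* if one user starts with all the pieces and the others with none.

Time is slotted, and the network is a symmetric stochastic matrix $P$. In each slot user $u$ draws a *target*, equal to $v$ with probability $P(u,v)$, independently over users and slots. The main example is a uniformly random neighbor in a regular graph. In each slot a user may make one *attempt*, of either kind:

- *push:* it sends the target a piece that it holds.
- *pull:* it requests a named piece that it lacks, which the target can supply if it holds that piece.

Under the *hard constraint* a user uploads at most one piece per slot. Under the *soft constraint* it may answer any number of requests. Downloads are not limited. The *completion time* $T$ is the first time at which every user holds every piece.

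We call a protocol *one-sided* if the attempts of each slot, including the pieces they name, are fixed before the targets are drawn. They may depend on anything that happened earlier. This class contains the one-sided protocols proposed in [1], and also protocols run by a controller who sees the whole network. A one-sided protocol is *local* if each user's choices depend only on its own pieces, their arrival times, the clock, and private or public random numbers. A protocol is *uncoded* if pieces are relayed unchanged. A *header* is a string of bookkeeping bits, independent of the contents of the file, that a user sends to its target.

A *cut* is a nonempty proper subset $S$ of $V$. Put

$$c(S)=\sum_{u\in S,\,v\notin S}P(u,v),\qquad \gamma=\min_S c(S),\qquad \Phi=\min_{|S|\le n/2}\frac{c(S)}{|S|}.$$

We assume the network is connected, so $0<\Phi\le\gamma\le1$. We write $p_u(S)$ for the probability that the target of $u$ lies on the other side of the cut from $u$. Summing $p_u(S)$ over either side gives $c(S)$.

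Two short calculations provide the benchmark. With a single source, at least $k$ packets must cross a minimum cut, and on average $2\gamma$ contacts cross it per slot. Wald's identity gives $E[T]\ge k/(2\gamma)$, with or without linear coding.

Now let every user push a random binary linear combination of the packets it has. By [3, Theorem 4.3], this finishes in $t$ slots with probability at least $1-\delta$ under the following condition: a single pushed message, started anywhere and lost in each transmission with probability $1/2$, reaches everyone in $t$ slots with probability at least $1-\delta2^{-k}$. Such a message gains a holder in each slot with probability at least $1-e^{-\gamma/2}\ge\gamma/3$. So $t=O((k+n+\log(1/\delta))/\gamma)$ suffices, and algebraic gossip has $E[T]=\Theta(k/\gamma)$ for a single source and $k\ge n$. The quantity we study is

$$\text{coding gain}=\frac{\inf\{E[T]:\text{ one-sided uncoded protocols}\}}{E[T]\text{ for algebraic gossip}}.$$

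Logarithms are natural unless a base is shown. All implied constants are absolute, and $n$ is assumed to exceed an absolute constant. A protocol *finishes in time* $t$ if both $E[T]\le t$ and $\Pr[T\le t]\ge1-1/n$.

## 3 Results: Protocols and Their Guarantees

We give the lower bound first, then the protocol that matches it, and then the local protocol.

**Theorem 1** For infinitely many $n$ there is a simple regular graph on $n$ users, with $\gamma\ge1/2$, and a choice of single source, such that every one-sided uncoded protocol satisfies

$$\Pr[T\le t]\le\frac{100\,t}{k\log\log n}$$

for all $k$ and $t$. In particular $E[T]\ge k\log\log n/400$. This holds under the hard or the soft constraint. It also holds if the source may create any number of coded pieces, which the others relay unchanged, and each user needs only $k$ distinct ones.

In this graph a typical user is separated from the source by $L$ nested cuts, where $L$ is of order $\log n/\log\log n$. If users spend $\mu$ attempts each on a piece, each cut remains uncrossed with probability $e^{-O(\mu)}$. So $\mu$ must be of order $\log L$.

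Both of our protocols push each piece a limited number of times and then fill the holes, an idea that goes back to Demers et al. [10]. Given a parameter $m$, a *burst* is a Poisson($m$) number of pushes of one piece by one user. The first protocol handles each piece in a sequence of steps, using a positive probability vector $w$ on $V$.

> REPAIR: Let $m=200\gamma^{-1}\log\log n$, and let $I$ be the current set of holders of the piece. Repeat while $I\ne V$:
>
> - If some holders have not yet made a burst of this piece, each of them makes one.
> - Otherwise the piece has *stalled* at $I$. One user $u$ that maximizes $p_u(I)/w_u$ makes $\lceil20\log n/p_u(I)\rceil$ attempts. These are pushes if $u\in I$ and requests if $u\notin I$.

Section 5 explains how $w$ is chosen, how different pieces share the slots, and how users learn $I$.

**Theorem 2** On every connected symmetric network, for every $k$ and every initial placement of the pieces, REPAIR has a one-sided uncoded implementation that obeys the hard constraint and finishes in time

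$$O\!\left(\frac{k\log\log n+n^2\log^2n}{\gamma}\right).$$

The users know $P$ and $k$, share a clock and public random numbers, and send headers of at most $n^4$ bits. If $k\ge2^{n^4}$, no headers are needed.

The bursts alone are far from sufficient: on a long path they leave many breaks. But a break is expensive to repair only if the chance of crossing it is spread thinly over the users on both sides. The main step of the proof shows that a network has few such cuts, so few that bursts of this size cross almost all of them.

Theorems 1 and 2 and the benchmark of Section 2 give our main conclusion.

**Corollary** For a single source and $k\ge n^3$, under either constraint, the coding gain is $O(\log\log n)$ on every connected symmetric network. It is $\Omega(\log\log n)$ on the graphs of Theorem 1.

We turn to a protocol that keeps no record of other users.

> RESEED: The protocol runs in passes, each with two phases.
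>
> - *Pull phase:* every user makes a Poisson($2m$) number of requests for each piece it lacks.
> - *Push phase:* each piece is spread for $h$ steps. In the first step, the users who obtained it in the pull phase make a burst. In each later step, the users who first obtained it in the preceding step make a burst.

Its speed is governed by percolation. Let $G_m$ be the random graph on $V$ in which each pair $\{u,v\}$ is an edge independently with probability $1-e^{-mP(u,v)}$.

**Theorem 3** Let $P$ be symmetric, let $m\ge1$, and let $h$ be a positive integer. Suppose that any two given users are within distance $h$ in $G_m$ with probability at least $1/2$. Then, for every $k$ and every initial placement, RESEED has a local uncoded implementation that obeys the hard constraint and finishes in time

$$O\big(m(k+h\log^2n)\big).$$

The users know $n,k,m,h$, share a clock and public random numbers, and send no headers.

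The hypothesis allows $G_m$ to be far from connected. Pulls turn a constant chance of connection into complete delivery at constant overhead.

**Theorem 4** On every connected symmetric network, RESEED with parameters chosen from $n,\gamma,\Phi$ finishes in time

$$O\!\left(\frac{\log(2/\Phi)}{\gamma}\Big(k+\frac{\log^3n}{\Phi}\Big)\right).$$

If $\Phi$ is bounded below, this is $O(k+\log^3n)$, whatever the degrees. So for $k\ge\log^3n$, the order-optimality found in [1] extends to all mutual contact lists that form a regular expander.

## 4 The Lower Bound

The construction is a regular-graph version of the hierarchical lattice of long-range percolation [11, 12], with the decay chosen so that blocks of all sizes have about the same cut capacity.

### 4.1 The Network

Let $L$ be a large even integer, $b=L^2$ and $g=b^{2L}$. There are $b^L$ *sites*, indexed by $\{1,\dots,b\}^L$. A *$j$-block* is a set of $b^j$ sites that agree in their last $L-j$ coordinates. The *distance* between two sites is the least $j$ for which they share a $j$-block.

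Each site contains $g^2$ users, so $n=b^{5L}=L^{10L}$. In each site $g$ users are *gateways*, labeled $0,\dots,g-1$. Two gateways in sites at distance $j\ge1$ are adjacent if their labels are congruent modulo $b^{2j-1}$. A gateway thus has $gb^{1-2j}$ neighbors in each site at distance $j$, and the number of its neighbors outside its own site is

$$D=\sum_{j=1}^L(b^j-b^{j-1})\,gb^{1-2j}=g(1-b^{-L})<g.$$

Inside each site, take the complete graph and delete a $D$-regular graph on the gateways. Such a graph exists because $g$ is even. The resulting network is regular of degree $d=g^2-1$. The source is any user that is not a gateway.

**Lemma 1** *The network has $\gamma\ge1/2$.*

**Proof of Lemma 1:** Suppose a cut splits a site, with $s\le g^2/2$ of its users on one side. Then at least $s(g^2-s-D)\ge g^2-g\ge d/2$ edges cross it.

Otherwise take a smallest block that the cut splits, say a $j$-block. Each of its $b$ sub-blocks lies on one side, so at least $b-1$ pairs of sub-blocks are separated. Each pair is joined by $b^{2j-2}\cdot g\cdot gb^{1-2j}=g^2/b$ edges. Again at least $d/2$ edges cross. ∎

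### 4.2 The Cost of One Piece

Fix a protocol and a time $t$, and put $\mu=(\log L)/16$. A piece is *released* in the first slot in which the source uploads it. At the end of that slot it is still confined to the source's site.

The *counted attempts* for a piece are the attempts naming it that gateways make after this slot and by time $t$. A $j$-block is *busy* for the piece if its gateways make more than $\mu gb^j$ counted attempts. A site is *far* if it is at distance $L$ from the source's site.

**Lemma 2** *Let $x$ be a far site. Given the history up to the release of a piece, the probability that the piece reaches $x$ by time $t$ and $x$ lies in no busy block is at most*

$$\epsilon=\frac{4\mu}{L-1}+e^{-\sqrt L/2}.$$

**Proof of Lemma 2:** For $0\le i\le L$, let $R_i$ be the set of sites at distance $i$ from $x$. Then $|R_i|\le b^i$, and the piece starts in $R_L$. If $i\ne j$, every site of $R_i$ is at distance $\max(i,j)$ from every site of $R_j$. So the probability $\pi_{ij}$ that a gateway in $R_i$ draws a target in $R_j$ is the same for all gateways in $R_i$, and

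$$\pi_{ij}\le\frac2g\,b^{\,j+1-2\max(i,j)}\le\frac12\qquad(i\ne j).$$

Attempts are fixed before targets are drawn, so we may generate the process as follows. For each $i$, prepare an infinite list of independent samples from $\pi_{i\cdot}$, with the lists independent of each other. Take the counted attempts in order of slot and then of user. An attempt from $R_i$ reads the next unused entry $j$ of list $i$, and draws its target conditionally on lying in $R_j$.

Call the first $N_i=\lfloor\mu gb^i\rfloor$ entries of list $i$ its *prefix*. If $x$ lies in no busy block, only the prefixes are read. Moreover,

$$N_i\pi_{ij}\le2\mu\,b^{1-|i-j|}\qquad(i\ne j).\tag{1}$$

By (1), the probability that the prefix of some list $i$ contains an entry $j$ with $|i-j|\ge2$ is at most $4\mu(L+1)/(b-1)=4\mu/(L-1)$.

For $i=0,2,\dots,L-2$, let $\mathcal E_i$ be the event that prefix $i$ does not contain $i+1$ and prefix $i+1$ does not contain $i$. These $L/2$ events involve different lists, so they are independent. By (1) and the inequality $1-p\ge e^{-2p}$ for $p\le1/2$, each has probability at least $e^{-8\mu}=L^{-1/2}$. The probability that none occurs is therefore at most $e^{-\sqrt L/2}$.

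Outside these two exceptional events, there is an $i<L$ such that no entry of any prefix joins $R_0\cup\dots\cup R_i$ to the remaining sites. The piece then cannot reach $x$ using the prefixes alone. ∎

**Proof of Theorem 1:** Let $f\ge b^L/2$ be the number of far sites. Let $X$ count the pairs consisting of a piece, possibly coded, and a far site that it reaches by time $t$. Completion requires $X\ge kf$.

The maximal busy blocks of a piece are disjoint. So a piece with $N$ counted attempts has at most $N/(\mu g)$ sites in busy blocks. The gateways make at most $gb^Lt$ attempts in all. Sites in busy blocks therefore contribute at most $b^Lt/\mu\le2ft/\mu$ to $X$.

In each slot the source pushes at most once and receives at most one request on average. So the expected number of released pieces is at most $2t$. By Lemma 2, the other sites contribute at most $2t\epsilon f$ to $E[X]$.

Since $\epsilon\mu\to0$, Markov's inequality gives, for large $L$,

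$$\Pr[T\le t]\le\frac tk\Big(\frac2\mu+2\epsilon\Big)\le\frac{48\,t}{k\log L}.$$

Finally, $\log\log n=\log(10L\log L)\le2\log L$. Taking $t=k\log\log n/200$ gives the bound on $E[T]$. ∎

## 5 The Protocols

### 5.1 Sharing Slots among Pieces

Our protocols use separate slots for pushing and for pulling. In a pull slot, a user answers only one of the requests it can serve: the one with the lowest piece number, with ties broken by a fixed order on the users. The hard constraint is thus obeyed. Every phase has a length fixed in advance, and attempts that do not fit are dropped.

The first lemma lets us assume $k\le n^3$. It uses SEQUENTIAL PULL from [1], in which every user requests the lowest-numbered piece it lacks.

**Lemma 3** *Let $\alpha\ge1/(2\gamma)$ and $0\le\beta\le\alpha n^3$. Suppose that, for every $k\le n^3$ and every initial placement, a protocol runs for at most $\alpha k+\beta$ slots and is then complete with probability at least $1-n^{-2}$. For arbitrary $k$, run it on successive batches of $n^3$ pieces, the last possibly smaller, and then run SEQUENTIAL PULL. This finishes in time $O(\alpha k+\beta)$.*

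**Proof of Lemma 3:** The batches take at most $2\alpha k+\beta$ slots and leave at most $k/n^2$ incomplete pieces on average. Under SEQUENTIAL PULL, the lowest incomplete piece is requested by everyone who lacks it, and these requests have priority. So it gains a holder in each slot with probability at least $1-e^{-\gamma}\ge\gamma/2$. The expected remaining time is at most $(k/n^2)(2n/\gamma)$. By Markov's inequality, the remaining time exceeds $2k/\gamma$ with probability at most $1/n$. ∎

A *job* is a random sequence of steps concerning one piece. Slots are grouped into *frames*, and a job performs one step per frame. A piece received during a frame or a pull phase is set aside until that frame or phase ends. We stagger the jobs by random delays, following Leighton, Maggs and Rao [13].

**Lemma 4** *Consider independent jobs of at most $R$ steps each, where $1\le R\le2n$. Let $A\ge1$ and $0<M\le n^3A$. Assume that:*

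*(i) given the past of a job, the number of attempts of a user in its next step is either a constant at most $A$, or Poisson with mean at most $A$;*

*(ii) each user's expected number of attempts, summed over all jobs, is at most $M$.*

*Start each job in an independent uniform frame among the first $Q=\lceil M/(10A\log n)\rceil$. With probability at least $1-n^{-5}$, no user has more than $F=\lceil60A\log n\rceil$ attempts in any frame. Also $(Q+R)F=O(M+AR\log n)$.*

**Proof of Lemma 4:** If $X$ is a constant at most $A$, or Poisson with mean at most $A$, then

$$E[e^{X/A}]\le\exp\big((e-1)E[X]/A\big)\le1+5E[X]/A.$$

The final bound is linear in $E[X]$, so it also holds for mixtures of such variables. In particular it holds for the contribution of one job to one user in one frame.

These contributions are independent over jobs, and their means sum to at most $M/Q$. Their sum therefore exceeds $F$ with probability at most $\exp(5M/(QA)-F/A)\le n^{-10}$. Take a union bound over the $n$ users and the at most $Q+R\le2n^3$ frames. The last assertion follows from the definitions. ∎

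The next lemma deals with competing requests.

**Lemma 5** *Suppose each user has at most $N$ requests, where $N\ge60\log n$, and places them in distinct uniformly random slots among $8N$. One can attach independent fair coins to the requests, independent of their targets, so that the following holds with probability at least $1-n^{-19}$. Every request whose coin shows heads is answered, provided its target holds the piece.*

**Proof of Lemma 5:** The slots are chosen independently of the targets, so we may draw the target of each request first. By symmetry of $P$, a user receives at most $N$ requests on average. By the Chernoff bound, every user receives at most $2N$, except with probability $ne^{-N/3}\le n^{-19}$.

Fix targets with this property, and reveal the slots of the requests in order of priority. Each request is uniform over at least $7N$ slots not yet used by its sender. At most $2N$ of them contain an earlier request to the same target. So, whatever was revealed before, it meets no request of higher priority with probability at least $5/7$. The indicators of these events therefore dominate independent fair coins. For the exceptional targets, toss unrelated coins. ∎

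### 5.2 REPAIR

In this subsection $m=200\gamma^{-1}\log\log n$. Fix a positive probability vector $w$, and write $w(S)=\sum_{u\in S}w_u$. We use three notions for a cut $S$.

- Its *level* is $\lfloor c(S)/\gamma\rfloor$. A cut of level $a$ has $a\ge1$ and $a\gamma\le c(S)<2a\gamma$.
- It is *closed* if no edge of $G_m$ crosses it. This has probability $e^{-mc(S)}$.
- It is *$\theta$-smooth* if $p_u(S)\le\theta w_u$ for every $u\in V$. This implies $c(S)\le\theta w(S)$.

A pair that crosses $S\triangle S'$ crosses $S$ or $S'$. So if $S$ and $S'$ are $\theta$-smooth and $S\triangle S'$ is a cut, then $S\triangle S'$ is $2\theta$-smooth. Two distinct smooth cuts must therefore differ on a set of large weight, and a small sample of users can tell them all apart. This is the idea behind the next lemma.

**Lemma 6** *For $\theta\ge\gamma$, let $Z_\theta$ be the largest level of a closed $\theta$-smooth cut, or $0$ if there is none. Then*

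$$E[Z_\theta]\le\frac{2\theta}{\gamma\log^2n}.$$

**Proof of Lemma 6:** Let $x=\theta/\gamma\ge1$. Put each user $u$ in a set $Y$ independently with probability $1-\exp(-66xw_u\log n)$. A $2\theta$-smooth cut of level $a$ has weight at least $a/(2x)$, so $Y$ misses it with probability at most $n^{-33a}$.

By Lemma 11 in the appendix, there are at most $n^{32a}$ cuts of level $a$. Hence $Y$ meets every $2\theta$-smooth cut with probability greater than $1/2$. Since $E|Y|\le66x\log n$, we can fix such a set $Y$ with $|Y|\le132x\log n$.

Distinct $\theta$-smooth cuts $S,S'$ have distinct intersections with $Y$. Indeed, $S\triangle S'$ is either a $2\theta$-smooth cut or all of $V$. In the second case it meets $Y$ because $S$ does.

Now apply Lemma 11 to $Y$. For $a>x/\log^2n$, the number of $\theta$-smooth cuts of level $a$ is at most

$$\Big(3+\frac{3|Y|}a\Big)^{16a}\le(3+396\log^3n)^{16a}\le(\log n)^{160a}.$$

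Each is closed with probability at most $e^{-ma\gamma}=(\log n)^{-200a}$. Therefore

$$E[Z_\theta]\le\frac x{\log^2n}+\sum_{a\ge1}a(\log n)^{-40a}\le\frac{2x}{\log^2n}.\qquad∎$$

The *ideal job* of a piece follows REPAIR with two conventions. A repair by requests always succeeds. If a repair by pushes reaches no new user, the job ends. The stalls of an ideal job form a strictly increasing sequence of sets, and each user bursts at most once. So the job has at most $2n$ steps.

Fix the initial set of holders. Let $\ell_u(w)$ be the expected number of attempts that $u$ makes in the repairs of the ideal job.

**Lemma 7** *There is an absolute constant $C_1$ such that $\sum_uw_u\ell_u(w)\le C_1/\gamma$.*

**Proof of Lemma 7:** We first couple the bursts with $G_m$, by the usual identification of directed and undirected exploration [14]. A burst by $u$ hits the other users $v$ independently, with probabilities $1-e^{-mP(u,v)}$. When $u$ bursts and $v$ is not yet a holder, declare that $v$ is hit exactly if $\{u,v\}$ is an edge of $G_m$. Use independent randomness for the repairs.

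No pair is examined twice, since $u$ is already a holder when $v$ bursts. As $P$ is symmetric, the sets of holders have the correct law. At a stall every holder has made its burst, so every stall is a closed cut.

Next we count smooth stalls. Fix $\theta\ge\gamma$, and let $I_1\subset\dots\subset I_N$ be the stalls that are $\theta$-smooth. If $N\ge1$, they divide $V$ into the $N+1$ nonempty parts

$$I_1,\quad I_2\setminus I_1,\quad\dots,\quad V\setminus I_N.$$

No edge of $G_m$ joins two parts. A user is separated from everyone outside its part by one of the at most two stalls that bound this part. So every cut that is a union of parts is closed and $2\theta$-smooth.

Each part has $c\ge\gamma$, so the sum of $P(u,v)$ over unordered pairs in different parts is at least $(N+1)\gamma/2$. A uniformly random union of parts separates each such pair with probability $1/2$. Some union therefore has $c\ge(N+1)\gamma/4$, and hence level at least $(N+1)/8$. This gives $N\le8Z_{2\theta}$, and by Lemma 6,

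$$E[N]\le\frac{32\,\theta}{\gamma\log^2n}.\tag{2}$$

For a stall $I$, put $\theta(I)=\max_up_u(I)/w_u$. Then $I$ is $\theta(I)$-smooth, so $\theta(I)\ge\gamma$. Let $\theta=2^j\gamma$ with $0\le j\le\lceil2\log_2n\rceil$. By (2), the stalls with $\theta/2<\theta(I)\le\theta$ contribute at most $64/(\gamma\log^2n)$ to the expectation of $\sum_I1/\theta(I)$. There are at most $4\log n$ values of $j$. The remaining stalls number at most $n$ and have $\theta(I)>n^2\gamma$. Hence

$$E\Big[\sum_I\frac1{\theta(I)}\Big]\le\frac{256}{\gamma\log n}+\frac1{n\gamma}\le\frac{257}{\gamma\log n}.$$

The user $u$ that repairs $I$ makes at most $21\log n/p_u(I)$ attempts. Multiplied by $w_u$, this is $21\log n/\theta(I)$. The lemma follows with $C_1=21\cdot257$. ∎

Lemma 7 bounds a weighted average of the loads. A minimax argument turns this into a bound for every user.

**Lemma 8** *For each initial set of holders there is a finitely supported distribution of probability vectors $w$, with all entries at least $1/(2n)$, such that $E[\ell_u(w)]\le(2C_1+1)/\gamma$ for every $u$.*

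**Proof of Lemma 8:** Let $\mathcal L$ be the convex hull of the vectors $\ell(w)$, over all probability vectors with entries at least $1/(2n)$. If the lemma fails, $\mathcal L$ is disjoint from the open convex set $\{z:z_u<(2C_1+1)/\gamma\text{ for all }u\}$. A separating hyperplane then gives a probability vector $y$ with $y\cdot\ell\ge(2C_1+1)/\gamma$ for all $\ell\in\mathcal L$.

Take $w_u=(y_u+1/n)/2$. Lemma 7 gives $y\cdot\ell(w)\le2w\cdot\ell(w)\le2C_1/\gamma$, a contradiction. ∎

**Proof of Theorem 2:** By Lemma 3, it is enough to treat $k\le n^3$ with failure probability at most $n^{-2}$.

*The schedule.* Using public random numbers, give each piece an independent vector $w$ from Lemma 8. A repairing user has $p_u(I)=\theta(I)w_u\ge\gamma/(2n)$. So Lemma 4 applies to the ideal jobs with

$$A=\frac{42\,n\log n}\gamma,\qquad R=2n,\qquad M=k\Big(m+\frac{2C_1+1}\gamma\Big).$$

The starting frames are also public. Each frame consists of $\lceil16n/\gamma\rceil$ report slots, then $F$ push slots, then $8F$ pull slots used as in Lemma 5. A frame has length $O(F)$, so the total time is

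$$O(M+AR\log n)=O\big(\gamma^{-1}(k\log\log n+n^2\log^2n)\big).$$

*The reports.* Each user keeps a binary table, with a row for each user and a column for each piece, recording the holdings it knows of. The table has at most $n^4$ bits. At the start of a frame the user updates its own row. In each report slot it sends the table as a header, and the target takes the entrywise maximum with its own table.

Until everyone knows a given updated row, that row reaches a new user in each slot with probability at least $\gamma/2$. By the Chernoff bound it reaches everyone during the report slots, except with probability $e^{-n}$. If all reports succeed, every user knows the current and past sets of holders of each piece. It can then compute its own attempts for the frame.

*Failures.* The execution agrees with the ideal jobs and completes them, unless one of the following happens.

- A report fails. This has probability at most $2n^4e^{-n}$.
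- A user has more than $F$ attempts in a frame. This has probability at most $n^{-5}$.
- The conclusion of Lemma 5 fails in some frame. This has probability at most $2n^3\cdot n^{-19}$.
- A repair by pushes reaches no new user, or a repair by requests has no request that both shows heads and reaches a holder.

A given repair with crossing probability $p$ fails in the last way with probability at most $(1-p/2)^{20\log n/p}\le n^{-10}$. There are at most $n^4$ repairs. The total failure probability is thus less than $n^{-2}$.

*Removing the headers.* If the whole file has at least $2^{n^4}$ pieces, every table can be encoded as a piece number. In a report slot a user pushes the piece with that number if it holds it, and requests it otherwise. The target reads the number, and neither keeps the push nor answers the request. The rest of the protocol is unchanged. ∎

### 5.3 RESEED

Holders cannot tell when a piece has stopped spreading, but the users who lack it know that they do. Their requests resample the boundary of the set of holders. Each pass is therefore a fresh percolation trial, paid for only by users who still need the piece.

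**Proof of Theorem 3:** We may assume $h\le n$. Applying the hypothesis to two users separated by a minimum cut gives $m\gamma\ge\log2$. By Lemma 3, it is enough to treat $k\le n^3$ with failure probability at most $n^{-2}$.

Run $J=\lceil7\log_2n\rceil$ passes, and put

$$K_j=\max\{k(3/4)^{j-1},\,60\log n\}.$$

The pull phase of pass $j$ is scheduled by Lemma 5 with $N=\lceil4mK_j\rceil$. Its push phase is scheduled by Lemma 4 with $A=m$, $R=h$ and $M=mK_j$, using frames of $F$ slots and fresh public starting frames. The total time is

$$\sum_{j=1}^JO(mK_j+mh\log n)=O\big(m(k+h\log^2n)\big).$$

Condition on the history before pass $j$, and suppose each user lacks at most $K_j$ pieces. This is true for $j=1$. A user's number of requests is Poisson with mean at most $2mK_j$, so it exceeds $N$ with probability at most $e^{-2mK_j/3}\le n^{-40}$.

Given the outcome of the pull phase, the jobs of the push phase are independent. A user bursts only for pieces that it lacked at the start of the pass, and at most once for each. So the hypotheses of Lemma 4 hold.

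Consider a piece whose set of holders is $I$ at the start of the pass. For the analysis, sample in advance the burst of every user outside $I$. Call $v\notin I$ *reachable* if there are users $v_1,\dots,v_r=v$ outside $I$, with $r\le h$, such that:

- some request of $v_1$ for this piece shows heads and has its target in $I$;
- the burst of $v_i$ hits $v_{i+1}$ for each $i<r$.

If no attempts are dropped and the conclusion of Lemma 5 holds, every reachable user obtains the piece. Indeed, by induction $v_i$ makes its burst no later than step $i$.

Explore the reachable users in layers, with $I$ as layer zero. Given the layers so far, with last layer $B$, each remaining user $v$ joins the next layer independently with probability $1-\exp(-m\sum_{u\in B}P(u,v))$. For the first layer this follows from Poisson thinning of the requests and the symmetry of $P$. For later layers it follows from the bursts.

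This is exactly the law of breadth-first search from $I$ in $G_m$. So each $v\notin I$ is reachable with probability at least $1/2$. For a fixed user, these events are independent over pieces.

By Hoeffding's inequality, a given user is unreachable for more than $3K_j/4$ of its missing pieces with probability at most $e^{-K_j/8}\le n^{-7}$. Call the pass *good* if this happens to no user, no attempts are dropped, and the conclusion of Lemma 5 holds. The pass is good with probability at least $1-2n^{-5}$. After a good pass every user lacks at most $K_{j+1}$ pieces, so the argument applies to the next pass.

Finally, the probability that all $J$ passes are good and a given user still lacks a given piece is at most $2^{-J}$. The total failure probability is at most $2Jn^{-5}+nk2^{-J}\le n^{-2}$. ∎

Theorem 4 rests on a percolation estimate. The step from expansion of a graph to expansion of its percolation clusters is in the spirit of Chen, Peres and Pete [15]. Hartarsky, Severo and Teixeira [16] derive percolation from isoperimetry on weighted graphs, and we claim no novelty for connectivity alone. We also need a bound on distances, so we give a direct proof.

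**Lemma 9** *For a large absolute constant $C$, the hypothesis of Theorem 3 holds with $m=C\gamma^{-1}\log(2/\Phi)$ and $h=2\lceil5\Phi^{-1}\log n\rceil$.*

**Proof of Lemma 9:** For a cut $S$, let $N(S)$ be the number of users outside $S$ with a $G_m$-neighbor in $S$. Put $z=e^{-m}\le1/4$. A user $u\notin S$ has no such neighbor with probability $y=e^{-mp_u(S)}$, which lies in $[z,1]$. We have

$$\sqrt y-y=(1-y)\frac{\sqrt y}{1+\sqrt y}\ge(1-y)\frac{\sqrt z}2\ge(1-y)z,$$

so $y+z(1-y)\le\sqrt y$. Multiplying over $u\notin S$ gives $E[z^{N(S)}]\le e^{-mc(S)/2}$. Hence

$$\Pr[N(S)\le c(S)/4]\le e^{-mc(S)/4}.\tag{3}$$

Call a user $v$ *bad* if it belongs to a set $S$ with $|S|\le n/2$ that induces a connected subgraph of $G_m$ and has $N(S)\le c(S)/4$. The last two conditions depend on disjoint sets of pairs. By (3) and Lemma 12 in the appendix,

$$\Pr[v\text{ is bad}]\le\sum_{a\ge1}\Big[(400\,m\,\Phi^{-3})^8e^{-m\gamma/4}\Big]^a.$$

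Since $\gamma\ge\Phi$, we have $m\le2C\Phi^{-2}$. The bracket is then at most $(800C\Phi^{-5})^8(\Phi/2)^{C/4}$. For large $C$ this is at most $1/5$, uniformly in $\Phi\le1$. So $v$ is bad with probability at most $1/4$.

If $v$ is not bad, the balls around it in $G_m$ grow by a factor of at least $1+\Phi/4\ge e^{\Phi/5}$ per step until they contain more than $n/2$ users. This happens by radius $h/2$. Two users that are not bad are therefore within distance $h$. ∎

**Proof of Theorem 4:** Substitute the parameters of Lemma 9 into Theorem 3. ∎

## 6 Discussion

For one-sided gossip on symmetric networks, we have shown that:

- coding inside the network can save a factor of order $\log\log n$ that neither central control nor coding at the source can recover;
- for large files it never saves more, if uncoded protocols may know the network and exchange bookkeeping information;
- on expanders, a local uncoded protocol is within a constant of optimal once $k\ge\log^3n$.

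REPAIR determines the achievable throughput, but it is not meant for deployment. Its headers are long, and removing them requires an exponentially large file. We do not know whether a local protocol can achieve the factor $\log\log n$ on every symmetric network. We have not optimized the additive terms. The upper bounds also use symmetry in an essential way, so they do not cover the one-directional contact lists simulated in [1].

## 7 Appendix

### 7.1 Counting Cuts

We use the weighted form of the Nash-Williams tree packing theorem [17], as given in [18, Section 2]. If a weighted graph has minimum cut $\gamma$, its spanning trees can be given nonnegative weights with total at least $\gamma/2$, so that the trees containing any edge have total weight at most the weight of that edge. Counting cuts through such a packing is due to Karger [18]. Counting restrictions of cuts, in place of the cuts themselves, is an idea used for sparsification in [19].

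**Lemma 10** *There is a random cyclic order of $V$ such that each cut of level $a$ is, with probability at least $1/2$, a union of at most $8a$ arcs of consecutive users.*

**Proof of Lemma 10:** Draw a tree from the packing with probability proportional to its weight. It contains $\{u,v\}$ with probability at most $2P(u,v)/\gamma$. A cut of level $a$ is crossed by at most $4a$ tree edges on average, and so by at most $8a$ with probability at least $1/2$.

Order the users by first visit in a closed depth-first walk, which uses each tree edge twice. A cut with $j$ maximal arcs separates $2j$ consecutive pairs, so the walk crosses it at least $2j$ times. Hence $j$ is at most the number of crossing tree edges. ∎

**Lemma 11** *For $Y\subseteq V$, the cuts of level $a$ have at most $(3+3|Y|/a)^{16a}$ distinct intersections with $Y$. In particular, there are at most $n^{32a}$ cuts of level $a$.*

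**Proof of Lemma 11:** Fix a cyclic order. For a union of at most $8a$ arcs, membership changes at most $16a$ times as one goes around $Y$. Its intersection with $Y$ is determined by the places of these changes and one further bit. This leaves at most $2\binom{|Y|+16a}{16a}$ possibilities.

Under the random order of Lemma 10, each intersection we wish to count is among these possibilities with probability at least $1/2$. Their number is thus at most

$$4\binom{|Y|+16a}{16a}\le4\Big(e+\frac{e|Y|}{16a}\Big)^{16a}\le\Big(3+\frac{3|Y|}a\Big)^{16a},$$

using $(3/e)^{16}>4$. For the second assertion take $Y=V$ and use $3+3n\le n^2$. ∎

### 7.2 Counting Connected Sets

**Lemma 12** *Let $m\ge1$ and $v\in V$. The expected number of cuts $S$ of level $a$, with $v\in S$ and $|S|\le n/2$, that induce a connected subgraph of $G_m$ is at most $(400\,m\,\Phi^{-3})^{8a}$.*

**Proof of Lemma 12:** Such a cut has $|S|\le c(S)/\Phi$, so $|S|\le s:=\lfloor2a/\Phi\rfloor$. Put $r=8a$ and fix a cyclic order.

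Explore a connected $S$ with $j\le r$ maximal arcs as follows. Begin a list with the users of the arc containing $v$, and call $v$ the entry point of that arc. Scan the list in order. Whenever the scanned user has an edge into an unlisted arc of $S$, choose one such edge, call its other end the entry point of that arc, and append the arc to the list. Connectivity ensures that every arc is listed. The set $S$ is determined by:

(i) the numbers of users before and after the entry point in each arc, which are $2j$ nonnegative integers with sum at most $s$;

(ii) the list positions from which the $j-1$ chosen edges start, which form a nondecreasing sequence in $\{1,\dots,s\}$;

(iii) the $j-1$ entry points other than $v$.

The number of choices for (i) and (ii) is at most

$$\binom{s+2r}{2r}\binom{s+r}r\le\big(e(1+s/r)\big)^{3r}\le(2e/\Phi)^{3r}.$$

Fix these choices. The starting user $u$ of each chosen edge is determined by the earlier entry points, and $\sum_x\Pr[\{u,x\}\in G_m]\le m$. In a valid description the chosen edges are distinct. So the probabilities that they are all present, summed over the choices in (iii), total at most $m^{j-1}$.

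For a fixed order, the expected number of these connected sets with at most $r$ arcs is therefore at most $rm^r(2e/\Phi)^{3r}$. Now draw the order from Lemma 10, independently of $G_m$. Each cut of level $a$ has at most $r$ arcs with probability at least $1/2$. The expectation in the lemma is thus at most

$$2rm^r(2e/\Phi)^{3r}\le(400\,m\,\Phi^{-3})^r.\qquad∎$$
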